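# A short proof of the bicriteria streaming ratio for gain minus cost on the integer lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan analyzed a threshold streaming algorithm for maximizing a monotone DR-submodular gain minus a linear cost under a cardinality constraint on the integer lattice. We give a short proof of its bicriteria ratio by examining a run that misses its target value. One inequality shows that such a run has both unused budget and small cost, so it bounds the optimum from above. The ratio is read off from this bound, with no case distinction and no balancing of estimates. The same argument gives Tan's ratio for $\alpha$-weakly submodular gains. It also handles an unknown threshold without a prior estimate of the optimum, in memory $O(k/\varepsilon)$.

*Keywords:* Integer lattice; Streaming algorithm; Bicriteria approximation; Cardinality constraint

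## 1. Introduction

In team formation, the skills that a team covers must be weighed against the cost of hiring it. Nikolakaki, Ene and Terzi [1] model this by maximizing $g-c$, where $g$ is monotone submodular and $c$ is nonnegative and linear. The objective can be negative, so guarantees have two coefficients. An output $x$ has *bicriteria ratio* $(\rho,\sigma)$ if
$$g(x)-c(x)\ge \rho\,g(x^*)-\sigma\,c(x^*),$$
where $x^*$ is optimal. Offline, Sviridenko, Vondrák and Ward [2] obtained essentially $(1-1/e,1)$. In one pass under a cardinality constraint, Nikolakaki et al. [1] and Kazemi et al. [3] independently obtained $(\frac{3-\sqrt5}{2}-\varepsilon,1)$. Both scale the cost and apply the threshold method of Badanidiyuru et al. [4]. Wang et al. [5] also study this streaming problem for set functions.

When an element can be chosen several times, solutions are vectors in the integer lattice. Soma and Yoshida [6] used binary search to choose multiplicities for DR-submodular functions, and Kuhnle et al. [7] extended this search to non-submodular functions. Tan [8] combined binary search with cost scaling for the problem
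$$\text{maximize } f(x):=g(x)-c(x)\quad\text{subject to } x\in\mathbb N^E,\quad x\le b,\quad x(E)\le k. \tag{1}$$

We reprove the main theorem of [8], Theorem 1 there, and its weakly submodular counterpart. The closest earlier proofs are those of [8] and, for sets, [3, Section 3.2]. They have four parts:

1. a lemma for runs that exhaust the budget;
2. a lemma for the other runs, which takes a weighted combination of a gain estimate and a cost estimate;
3. a calculation matching the two resulting bounds;
4. an estimate of the optimum, used to locate a good threshold.

Our proof has one lemma, about runs with threshold $\tau$ that end with $f(x)<k\tau$. The theorem is its contrapositive, and the same lemma handles an unknown threshold. We retain the standard facts behind all threshold analyses: accepted units pay their price, and rejected units gain less than theirs. The simplification is that inequality (5) below replaces both the first lemma and the weighted combination, leaving nothing to match.

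Section 2 fixes notation. Section 3 gives the algorithms and proofs, and records some necessary corrections to the pseudocode of [8]. Section 4 concludes.

## 2. Preliminaries

The elements of a finite set $E$ arrive once each, in arbitrary order. Let $k\ge1$ be an integer and $b\in(\mathbb N\cup\{\infty\})^E$. Elements with $b(e)=0$ are ignored. Write $\chi_e$ for the unit vector of $e$, and put
$$x(E)=\sum_{e\in E}x(e),\qquad g(y\mid x)=g(x+y)-g(x).$$
The gain $g$ is defined on the box $\{x\in\mathbb N^E:x\le b\}$, is nondecreasing, and has $g(0)=0$. The cost $c$ is linear and nonnegative.

**Definition 1.** The function $g$ is *DR-submodular* if $g(\chi_e\mid y)\le g(\chi_e\mid x)$ whenever $x\le y$ and $y+\chi_e\le b$.

This is the submodularity used in [8]. Fix an optimal solution $x^*$ of (1); the proofs use only its feasibility. For a feasible $x$, let $\bar x=(x^*-x)\vee0$ be the part of $x^*$ that $x$ misses, where $\vee$ is the coordinatewise maximum.

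**Definition 2.** A pair $(\mu,\nu)\in[0,1]^2$ is *admissible* for $x$ if
$$\bar x(E)\le\mu k\qquad\text{and}\qquad x(E)\ge\nu k.$$

Tan defines $\mu$ and $\nu$ by equality in these two relations [8, proof of Lemma 2], so Tan's pair is admissible. The pair $(1,0)$ is admissible for every feasible $x$.

## 3. Bicriteria Streaming Algorithms

### 3.1. Maximizing $G-C$

Let $g$ be DR-submodular. Given a scale $t>1$ and a threshold $\tau$, define the linear *price*
$$p(x)=t\,c(x)+\tau\,x(E).$$

> **Algorithm 1 (threshold streaming).** Start with $x=0$. When $e$ arrives, set $r=\min\{b(e),\,k-x(E)\}$, obtain a level $l\le r$ from Algorithm 2, and replace $x$ by $x+l\chi_e$. Return $x$ when the stream ends.

> **Algorithm 2 (binary search).** Say that a level $l$ *passes* if $g(l\chi_e\mid x)\ge p(l\chi_e)$.
> 1. If $r=0$ or level $1$ fails, return $0$.
> 2. If $r$ passes, return $r$.
> 3. Bisect $\{1,\dots,r\}$, keeping a passing left end and a failing right end. When the ends are adjacent, return the left one.

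The vector $x$ is always feasible, and each element takes $O(\log(k+1))$ queries. The returned level passes, so at all times
$$g(x)\ge p(x). \tag{2}$$
If $l<r$, then $l$ passes and $l+1$ fails. Subtracting the two tests shows that the vector $x'$ held just after processing $e$ satisfies
$$g(\chi_e\mid x')<p(\chi_e). \tag{3}$$

**Lemma 1.** *Suppose the output $x$ of Algorithm 1 has $f(x)<k\tau$. Then $x(E)<k$, and for every pair $(\mu,\nu)$ admissible for $x$,*
$$g(x^*)-t\,c(x^*)<\Big(1+\frac{1-\nu}{t-1}+\mu\Big)k\tau. \tag{4}$$

*Proof.* By (2) and the hypothesis, $p(x)\le g(x)<c(x)+k\tau$. Thus
$$0\le(t-1)\,c(x)<\tau\,\big(k-x(E)\big). \tag{5}$$
In particular, $x(E)<k$ and $\tau>0$.

Walk from $x$ to $x+\bar x=x\vee x^*$ one unit at a time. Every element $e$ used has $x(e)<b(e)$, and the budget was never exhausted, so the level of $e$ was below its cap $r$. By (3) and DR-submodularity, each step gains less than its price. Monotonicity now gives
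$$g(x^*)\le g(x)+p(\bar x)=f(x)+c(x)+\tau\,\bar x(E)+t\,c(\bar x).$$
The first term on the right is less than $k\tau$. The second is less than $\frac{1-\nu}{t-1}k\tau$ by (5). The last two are at most $\mu k\tau$ and $t\,c(x^*)$. ∎

**Theorem 1** (Tan [8, Theorem 1]). *Let $0\le\mu,\nu\le1$ and $t>1$, and put*
$$\rho=\frac{t-1}{t+\mu(t-1)-\nu},\qquad \tau=\frac{\rho}{k}\big(g(x^*)-t\,c(x^*)\big).$$
*If $(\mu,\nu)$ is admissible for the output of Algorithm 1, then that output has bicriteria ratio $(\rho,\rho t)$. Moreover, $\rho t=1$ when*
$$t=\frac{2+\mu+\sqrt\delta}{2},\qquad\delta=\mu^2+4-4\nu.$$

*Proof.* The bracket in (4) equals $1/\rho$, so for this $\tau$ the two sides of (4) are equal. By Lemma 1, $f(x)\ge k\tau$, which is the claimed ratio. For the displayed $t$, we have $(t-1)(t-1-\mu)=(\delta-\mu^2)/4=1-\nu$, so the bracket equals $t$. ∎

The threshold is the one chosen in [8]. The displayed $t$ exceeds $1$ except at $(\mu,\nu)=(0,1)$, where Tan's ratio is the undefined expression $0/0$. The pair $(1,0)$ gives the unconditional ratio $(\frac{3-\sqrt5}{2},1)$.

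**Remark 1 (the pseudocode of [8]).** Algorithm 2 uses the per-unit threshold required by Tan's proofs and by the discussion after Tan's Theorem 1. The printed listing instead compares the scaled gain of a whole block with $\tau$, omitting the factor $l$.

The theorem fails for that listing. Take $k\ge3$, $b=(k,k)$, $c=0$, $g(x)=\min\{x_1,1\}+x_2$, $x^*=(0,k)$ and $\mu=\nu=1$. Then $t=2$ and $\tau=1/2$. The listing returns $(k,0)$, for which the pair is admissible, but its value is $1<k/2$. We have also corrected the midpoint test and stopping condition of the bisection, and replaced $k-x(e)$ by $k-x(E)$ in the cap.

**Remark 2 (the parameters).** The link between $(\mu,\nu)$ and the output, which [8] makes inside a proof, cannot be dropped. Take $k=2$, $b=(1,2)$, $c=0$ and $g(x)=x_1+x_2-x_1x_2/2$, so the optimum is $2$. The pair $(0,3/4)$ gives $t=3/2$ and $\tau=2/3$. The output is $(1,0)$, of value $1<k\tau$.

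The threshold in Theorem 1 depends on $x^*$. To remove this dependence we use the geometric grid of [4], pruned by the best value found so far as in Sieve-Streaming++ [9]. The memory count below is also the one from [9].

> **Algorithm 3 (unknown threshold).** Fix $t>1$ and $0<\varepsilon\le1$, and let $T=\{(1+\varepsilon)^i:i\in\mathbb Z\}$. Keep a best vector $z$, initially $0$, and write $L=f(z)$. Whenever $L$ grows, delete the runs with $k\tau\le L$. When $e$ arrives:
> 1. Replace $z$ by $\chi_e$ if $f(\chi_e)>L$.
> 2. Feed $e$ to the run of Algorithm 1 for each $\tau\in T\cap(L/k,L]$, starting any new run from $0$.
> 3. Replace $z$ by the best of $z$ and the vectors of these runs.
>
> Return $z$ when the stream ends.

**Corollary 1.** *Let $\hat x$ be the vector of the surviving run with the smallest threshold, or $0$ if no run survives. For every pair $(\mu,\nu)$ admissible for $\hat x$, with $\rho$ as in Theorem 1,*
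$$(1+\varepsilon)f(z)\ge\rho\,g(x^*)-\rho t\,c(x^*).$$
*Algorithm 3 makes one pass, keeps $O(\varepsilon^{-1}\log(k+1))$ runs, and stores $O(k/\varepsilon)$ elements and numbers.*

*Proof.* Starting a run late does not change it. Each element arriving before its start has $g(\chi_e)-t\,c(\chi_e)\le f(\chi_e)<\tau$, so it would have received level $0$. Likewise, a run whose threshold is always too large to be started would have returned $0$.

Let $L$ be the final value. A threshold $\tau\in T$ with $k\tau>L$ is never deleted. Its output $x$ on the whole stream is therefore stored or equal to $0$, so $f(x)\le L<k\tau$ and Lemma 1 applies. If $L>0$, the least such $\tau$ has output $\hat x$ and satisfies $k\tau\le(1+\varepsilon)L$, so (4) gives the claim. If $L=0$, every output is $\hat x=0$, and we let $\tau\to0$ in (4).

The interval $(L/k,L]$ contains at most $1+\log_{1+\varepsilon}k$ thresholds. Between arrivals, (2) gives $\tau\,x(E)\le f(x)\le L$ for each stored run. Since $\tau>L/k$, the runs together hold at most $k\sum_{i\ge0}(1+\varepsilon)^{-i}=O(k/\varepsilon)$ units. An arrival adds at most one element and its level to each run. ∎

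Algorithm 3 needs no knowledge of $x^*$, $\mu$ or $\nu$. With $t=\frac{3+\sqrt5}{2}$, it has ratio $(\frac{3-\sqrt5}{2}-\varepsilon,1)$ on every input.

### 3.2. Streaming Algorithm for $\alpha G-C$

**Definition 3** ([7, 8]). For $0<\alpha\le1$, the function $g$ is *$\alpha$-weakly submodular* if $\alpha\,g(\chi_e\mid y)\le g(\chi_e\mid x)$ whenever $x\le y$ and $y+\chi_e\le b$.

For such $g$, Tan uses the same algorithm with $t=1+\alpha$. Properties (2) and (3) still hold because they did not use submodularity. As in the pivot search of [7], the passing levels need not form an interval.

**Theorem 2** (Tan [8, Theorem 2]). *Let $g$ be $\alpha$-weakly submodular, and run Algorithm 1 with*
$$t=1+\alpha,\qquad k\tau=\frac{\alpha\,g(x^*)-(1+\alpha)\,c(x^*)}{1+\alpha+\mu-\nu}.$$
*If $(\mu,\nu)$ is admissible for the output, then the output has bicriteria ratio*
$$\Big(\frac{\alpha}{1+\alpha+\mu-\nu},\ \frac{1+\alpha}{1+\alpha+\mu-\nu}\Big).$$

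*Proof.* Consider a run with any threshold $\tau$ and with $f(x)<k\tau$, and let $(\mu,\nu)$ be admissible for $x$. Inequality (5) gives $x(E)<k$, $\tau>0$ and $\alpha\,c(x)<(1-\nu)k\tau$. By (3) and Definition 3, each step of the walk from $x$ to $x+\bar x$ gains less than $1/\alpha$ times its price. Hence
$$\alpha\,g(x^*)\le\alpha f(x)+\alpha\,c(x)+p(\bar x)<(1+\alpha+\mu-\nu)\,k\tau+(1+\alpha)\,c(x^*). \tag{6}$$
For the stated threshold the two ends of (6) are equal, so that run must have $f(x)\ge k\tau$. ∎

The proof of Corollary 1 uses submodularity only through (4). With (6) in its place, Algorithm 3 attains the bound of Theorem 2 divided by $1+\varepsilon$, for every pair admissible for $\hat x$. Its memory remains $O(k/\varepsilon)$, independently of $\alpha$.

## 4. Conclusions

A threshold run that misses its target bounds $g(x^*)-t\,c(x^*)$ by three terms: its own value, its cost, and a charge of $\tau$ for each optimal unit it lacks. In units of $k\tau$, these are at most $1$, $\frac{1-\nu}{t-1}$ and $\mu$, and Tan's first coefficient is the reciprocal of their sum. The same argument covers weakly submodular gains and unknown thresholds. Combined with the pruning of [9], it needs memory $O(k/\varepsilon)$ in both models, where [8] states $O(k\log k/\varepsilon)$ and $O(k\log(k/\alpha)/\varepsilon)$.
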